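# When Does Rank Count Clusters? A Sharp Threshold for Matrices of Pairwise Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise maps among objects with $m$ points are cycle-consistent exactly when the block matrix storing them has rank $m$. We ask whether rank at most $rm$ forces the objects to split into boundedly many consistent clusters. The answer depends on the largest fraction $\varphi$ of points fixed by an inconsistent cycle of length three or four. If $\varphi<1/r$, the number of clusters is bounded independently of the number of objects and of $m$. The threshold $1/r$ is sharp if and only if $\sqrt r-1$ lies in the closure of the set of spectral radii of finite trees. This holds for every real $r\ge 9.36$, but for only countably many $r<9.35$. The same condition characterizes the normalized ranks at which a matrix of maps can have an asymptotically flat spectrum.

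## 1. Introduction

Spectral and convex methods for joint object matching rest on the equivalence between consistency and low rank (Huang & Guibas, 2013; Pachauri et al., 2013). Bajaj et al. (2018) extended this principle to heterogeneous collections. They observed that the data matrix still has low rank when there are several consistent clusters. Their SMAC algorithm estimates the number of clusters by dividing the dimension of the leading eigenspace by $m-1$, and they proved that it succeeds under a planted model.

For one cluster the principle is an equivalence, whereas for several clusters it has been used in one direction only. In this paper we study the converse: *if the matrix of maps has rank at most $rm$, must the collection consist of a few consistent clusters?*

### 1.1. Motivating Example

Give each of $n$ objects a class $\ell(i)\in\{1,2\}$ and two elements $g_{i,1},g_{i,2}\in\mathbb Z_L$. Let the map from $j$ to $i$ be the cyclic shift of $\mathbb Z_L$ by $g_{i,\ell(j)}-g_{j,\ell(i)}$. Each class is consistent. Each of the four ordered pairs of classes contributes rank at most $L$.

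Now take the direct sum of these collections over all choices of $\ell$ and $g$. The rank is still at most four times the number of points per object. In a random summand, the shifts around a given 3-cycle or 4-cycle cancel identically with probability $1/4$, and otherwise their sum is uniform. Every such cycle therefore fixes exactly a fraction $\frac14+\frac3{4L}$ of the points. For $L\ge2$ no three objects are consistent, however large $n$ is.

So rank alone does not count clusters. Our results show that the constant $1/4$ in this example is optimal.

### 1.2. Approach Overview

A rank bound forces the average 4-cycle to fix at least a fraction $1/r$ of the points. If inconsistent cycles fix less than this, many cycles must be exactly consistent, and we turn these cycles into a bounded partition.

Sharpness depends on whether the average can approach $1/r$. We show that when it does, the matrix is locally a union of all-ones rectangles of equal area. The shapes of the rectangles define a positive eigenfunction on a random tree, and this restricts $r$. Conversely, we build a collection of maps from any finite tree.

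### 1.3. Related Works

Joint clustering and synchronization has mainly been analyzed under random models (Bajaj et al., 2018; Fan et al., 2021; Fan & Zhao, 2024). Gao et al. (2016) formulate the task of partitioning a graph into synchronizable parts. We are not aware of an earlier converse to the low-rank property for several clusters.

For scalar Boolean matrices, deducing structure from rank is the log-rank problem. Lovett (2016) covers a matrix of rank $R$ by $2^{O(\sqrt R\log R)}$ monochromatic rectangles, and Sudakov & Tomon (2023) remove the logarithm. In our setting $R=rm$, so these bounds grow with $m$, and the example shows that removing $m$ requires a hypothesis. Our upper bound adapts three tools from this literature: the hyperplane rounding of Rothvoß (2014), the cleaning step of Gavinsky & Lovett (2014), and the rank halving of Nisan & Wigderson (1995). An additional covering argument removes the dependence on $n$.

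The spectral radii of trees were studied by Smith (1970), Hoffman (1972) and Shearer (1989). Related sets govern subfactor indices (Jones, 1983) and equiangular lines (Jiang & Polyanskii, 2020). Our edge labels resemble the normal labelings of Lu & Man (2016). Nikiforov (2015) studies flat spectra for dense sign matrices.

### 1.4. Mathematical Notation

We write $\mathcal P_m$ for the $m\times m$ permutation matrices and $\|\cdot\|_*$ for the trace norm. For a block matrix $Y$, the submatrix on block rows $A$ and block columns $B$ is $Y[A,B]$. The letter $C$ denotes absolute constants.

## 2. Problem Setup

A *map matrix* is a symmetric matrix $X\in\mathbb R^{nm\times nm}$ with blocks $X_{ij}\in\mathcal P_m$ and $X_{ii}=I_m$. Subtracting $\frac1m\mathbf 1\mathbf 1^T$ from every block, as in SMAC, lowers its rank by exactly one.

A set of objects is *consistent* if $X_{ij}X_{jk}=X_{ik}$ for all its members $i,j,k$. Let $\kappa(X)$ be the least number of consistent sets that partition the objects.

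The *score* of a cycle of objects is the fraction of points fixed by the composition of its maps. We call $X$ *$\varphi$-separated* if every 3-cycle and 4-cycle has score either $1$ or at most $\varphi$. For example, cyclic shifts are $0$-separated. Define
$$\kappa(r,\varphi)=\sup\{\kappa(X): X\text{ is }\varphi\text{-separated},\ \operatorname{rank}X\le rm\},$$
where the supremum ranges over all $n$ and $m$. The threshold we study is
$$\varphi^*(r)=\sup\{\varphi\in[0,1):\kappa(r,\varphi)<\infty\}.$$

The mean score of closed walks of length $k$ is $s_k(X)=\operatorname{tr}(X^k)/(mn^k)$. The eigenvalues $\sigma$ of $X/n$ satisfy $|\sigma|\le1$, $\sum\sigma^2=m$ and $\sum\sigma^4=m\,s_4(X)$. Hence $\operatorname{rank}X\le rm$ implies
$$0\le\sum_{\sigma\ne0}\Big(\sigma^2-\frac1r\Big)^2\le m\Big(s_4(X)-\frac1r\Big).\tag{1}$$
A sequence of map matrices is *$r$-flat* if $\operatorname{rank}X\le rm$ and $s_4(X)\to1/r$. By (1), all but $o(m)$ of the nonzero eigenvalues of $X/n$ are then $\pm1/\sqrt r+o(1)$.

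## 3. Analysis

All proofs are given in the supplemental material.

### 3.1. Bounding the Number of Clusters

**Theorem 3.1. (Rank bounds clusters.)** *Let $r>1$, $\varphi\ge0$ and $\varepsilon=1/r-\varphi>0$. Then*
$$\kappa(r,\varphi)\le(2/\varepsilon)^{C\sqrt r/(1-\varphi)}.$$

**Remark 1.** If $\varphi\le1/(2r)$, the bound is $(2r)^{O(\sqrt r)}$. This covers maps taken from any group that acts freely, whatever its order.

### 3.2. Flat Spectra and the Sharp Threshold

Let $\Lambda$ be the closure of the set of adjacency spectral radii of finite trees, and let $\lambda^*=\sqrt{2+\sqrt5}$. We use three published facts, which are collected in Wang et al. (2020).

- **(F1)** $[\lambda^*,\infty)\subset\Lambda$ (Shearer, 1989, whose construction uses caterpillars).
- **(F2)** A finite tree of spectral radius less than $\lambda^*$ has maximum degree at most four and at most two vertices of degree at least three (Smith, 1970; Cvetković et al., 1982).
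- **(F3)** $\Lambda\cap[0,2)=\{2\cos(\pi/\ell):\ell=2,3,\dots\}$, and $\Lambda\cap[0,\lambda^*)$ is countable (Smith, 1970; Hoffman, 1972).

**Theorem 3.2. (Flat spectra.)** *For $r>1$, an $r$-flat sequence of map matrices exists if and only if $\sqrt r-1\in\Lambda$.*

**Theorem 3.3. (Sharp threshold.)** *For every $r>1$ we have $\varphi^*(r)\ge1/r$, with equality if and only if $\sqrt r-1\in\Lambda$.*

**Remark 2.** Equality holds for all $r\ge(1+\lambda^*)^2=9.352\ldots$. Below $9$ it holds exactly at
$$r=(1+2\cos(\pi/\ell))^2=4,\ 5.828\ldots,\ 6.854\ldots,\ 7.464\ldots,\ \dots\qquad(\ell\ge3).$$
Thus the ratio of rank to $m$ need not be close to an integer even when the spectrum is flat, but its small values are quantized.

**Remark 3.** The "only if" part of Theorem 3.2 uses only that $X$ is a symmetric $0/1$ matrix with unit diagonal and row sums $n$. It therefore applies to $A+I$, where $A$ is the adjacency matrix of any $(n-1)$-regular graph on $nm$ vertices.

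## 4. Conclusions

The low-rank property behind simultaneous mapping and clustering has a converse that is uniform in $n$ and $m$. We have determined its threshold for every $r\ge(1+\lambda^*)^2$, and identified all smaller ranks at which the same formula holds. At the remaining ranks we prove that the threshold is strictly larger, but we do not compute it. We do not claim that the bound in Theorem 3.1 is optimal. Our results concern exact rank, and a version for noisy matrices remains open.

# Supplemental Material

## A. Organization of the Supplemental Material

Section B proves Theorem 3.1. Section C proves Theorem 3.2. Section D combines them to prove Theorem 3.3.

## B. Consistent Rectangles

### B.1. Key Lemmas

Let $Y=(Y_{ij})_{i\in I,j\in J}$ be a rectangular matrix with blocks in $\mathcal P_m$. Its 4-cycles are the products $Y_{ij}Y_{i'j}^TY_{i'j'}Y_{ij'}^T$, with repeated indices allowed. Throughout this section, $\operatorname{rank}Y\le rm$ and every 4-cycle has score $1$ or at most $\varphi<1$. Submatrices of a $\varphi$-separated map matrix satisfy the latter condition. Put $h=4r/(1-\varphi)$.

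For $P\in\mathcal P_m$, the rank of $I_m-P$ is $m$ minus the number of orbits of $P$. Hence every 4-cycle $P\ne I_m$ satisfies
$$\operatorname{rank}(I_m-P)\ge(1-\varphi)m/2.\tag{2}$$

A rectangle $A\times B$ is *consistent* if all its 4-cycles equal $I_m$. Equivalently, $Y_{ij}=P_iQ_j$ on $A\times B$ for some permutations $P_i,Q_j$. A nonempty consistent rectangle thus has rank $m$.

A set of rows is *closed* if it equals $\{i:\{i,o\}\times B\text{ is consistent}\}$ for some row $o$ and some set of columns $B$. Closed sets of columns are defined in the same way. Both sides of an inclusion-maximal nonempty consistent rectangle are closed.

For probability measures $\mu$ on $I$ and $\nu$ on $J$, let $s(\mu,\nu)$ be the mean score of a 4-cycle with independent indices. The matrix $W=(\sqrt{\mu_i\nu_j}\,Y_{ij})$ has $\operatorname{tr}WW^T=m$ and $\operatorname{tr}(WW^T)^2=m\,s(\mu,\nu)$. Cauchy–Schwarz gives
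$$s(\mu,\nu)\ge1/r.\tag{3}$$

**Lemma B.1. (Large rectangle.)** *If $s(\mu,\nu)\ge\varphi+\varepsilon$ with $\varepsilon>0$, there is a consistent rectangle $A\times B$ with*
$$\mu(A),\ \nu(B)\ \ge\ (\varepsilon/h)^{C\sqrt r/(1-\varphi)}.$$

**Lemma B.2. (Bounded cover.)** *Let $\mathcal F$ be a family of closed row sets. Suppose every probability measure on $I$ gives mass at least $\delta>0$ to some member of $\mathcal F$. Then at most $C(h/\delta)^2$ members of $\mathcal F$ cover $I$.*

### B.2. Proof of Lemma B.1

Choose $i_0,j_0$ so that the 4-cycles with $i'=i_0$ and $j'=j_0$ have mean score at least $\varphi+\varepsilon$. Set
$$Z_{ij}=Y_{ij_0}^TY_{ij}Y_{i_0j}^TY_{i_0j_0},\qquad t_{ij}=\operatorname{tr}(Z_{ij})/m.$$
The matrix $Z$ has the same rank and the same consistent rectangles as $Y$. Let $w=\mu\times\nu$ and $E=\{(i,j):Z_{ij}=I_m\}$. Outside $E$ we have $t_{ij}\le\varphi$, so $w(E)\ge\varepsilon$.

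**Factorization.** For unit vectors $a,b$, let $W=(a_ib_jZ_{ij})$. Let $W^{(p)}$ be the submatrix formed by the $(p,p)$ entries of the blocks. These $m$ submatrices occupy disjoint rows and disjoint columns, so
$$\|\operatorname{diag}(a)\,t\operatorname{diag}(b)\|_*\le\frac1m\sum_p\|W^{(p)}\|_*\le\frac{\|W\|_*}m\le\frac{\sqrt{rm}\,\|W\|_F}m=\sqrt r.$$
The maximum of the left side over $a,b$ equals the least value of $\max_{i,j}\|u_i\|\|v_j\|$ over factorizations $t_{ij}=\langle u_i,v_j\rangle$ (Lee et al., 2008). After rescaling and padding in orthogonal directions, we obtain unit vectors with $\langle u_i,v_j\rangle=t_{ij}/\sqrt r$.

**Rounding.** Put
$$\zeta=\frac1{4h},\qquad q=\Big\lceil\frac{\pi\sqrt r}{1-\varphi}\ln\frac2{\zeta\varepsilon}\Big\rceil.$$
Draw $q$ independent standard Gaussian vectors. Let $R$ be the rectangle of rows and columns whose vectors have positive inner product with all of them. Then $(i,j)\in R$ with probability $p(t_{ij})^q$, where
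$$p(t)=\frac14+\frac{\arcsin(t/\sqrt r)}{2\pi}.$$
We have $\frac14\le p(1)\le\frac12$ and $p(1)-p(\varphi)\ge\frac{1-\varphi}{2\pi\sqrt r}$. It follows that $p(\varphi)^q\le\frac12\zeta\varepsilon\,p(1)^q$, and so
$$\mathbb E\big[\zeta w(R)-w(R\setminus E)\big]\ge\tfrac12\zeta\varepsilon4^{-q}.$$
Thus some $R=A_0\times B_0$ satisfies $w(R)\ge\frac12\varepsilon4^{-q}$ and $w(R\setminus E)\le\zeta w(R)$.

**Cleaning.** Let $A$ consist of the rows $i\in A_0$ with
$$\nu\{j\in B_0:(i,j)\notin E\}\le2\zeta\nu(B_0).$$
Markov's inequality gives $\mu(A)\ge\mu(A_0)/2$. Start with $B=B_0$. While $A\times B$ contains a pair $(i,j)\notin E$, record it and delete from $B$ all $j'$ with $(i,j')\notin E$.

The recorded pairs form the diagonal of a block triangular submatrix of $(Z_{ij}-I_m)$. This matrix has rank at most $(r+1)m\le2rm$. By (2), at most $h$ pairs are recorded. The final set $B$ therefore has $\nu(B)\ge(1-2\zeta h)\nu(B_0)=\nu(B_0)/2$.

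The rectangle $A\times B\subset E$ is consistent, and both sides have mass at least $\varepsilon4^{-q-1}$. $\square$

### B.3. Proof of Lemma B.2

Consider the ranges $\{A\in\mathcal F:i\in A\}$, for $i\in I$, on the ground set $\mathcal F$. We claim that their VC dimension is at most $h$.

Suppose $A_1,\dots,A_k$ are shattered. Then there are rows $i_1,\dots,i_k$ with $i_a\in A_b$ exactly when $a\ne b$. Fix $b$, and let $o$ and $B$ define the closed set $A_b$. Choose $j,j'\in B$ such that the 4-cycle on $\{i_b,o\}\times\{j,j'\}$ is not the identity. Consider the block column
$$F_b(i)=Y_{ij}-Y_{ij'}Y_{oj'}^TY_{oj}.$$
Its columns lie in the column space of $Y$, and it vanishes on $A_b$. By (2), $F_b(i_b)$ has rank at least $(1-\varphi)m/2$. The matrix $(F_b(i_a))_{a,b}$ is block diagonal, so $k(1-\varphi)/2\le r$. This proves the claim.

By the minimax theorem, some probability measure on $\mathcal F$ gives every range mass at least $\delta$. The net theorem of Haussler & Welzl (1987) then provides $O((h/\delta)\log(h/\delta))$ elements of $\mathcal F$ that meet every range. These sets cover $I$. $\square$

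### B.4. Proof of Theorem 3.1

For $1\le r'\le r$, let $M(r')$ be the supremum, over matrices $Y$ as above of rank at most $r'm$, of the number of consistent rectangles needed to cover $I\times J$.

Fix such a $Y$. Call a closed row set $A$ *light* if $\operatorname{rank}Y[A,J]\le(r'+1)m/2$, and define light column sets in the same way. For a nonempty consistent rectangle, the Frobenius rank inequality gives
$$\operatorname{rank}Y[A,J]+\operatorname{rank}Y[I,B]\le\operatorname{rank}Y+m.\tag{4}$$
So every maximal consistent rectangle has a light side.

By (3), Lemma B.1 applies to all $\mu,\nu$. Since $h\le4/\varepsilon^2$, it gives sides of mass at least $\delta=(\varepsilon/2)^{C\sqrt{r'}/(1-\varphi)}$. Consequently, either every $\mu$ gives mass at least $\delta$ to a light row set, or every $\nu$ gives mass at least $\delta$ to a light column set. Indeed, a counterexample to each statement would together contradict Lemma B.1. Applying Lemma B.2 to $Y$ or $Y^T$ yields
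$$M(r')\le(2/\varepsilon)^{C\sqrt{r'}/(1-\varphi)}\,M\big((r'+1)/2\big).$$

Iterate this along $r_t=1+(r-1)2^{-t}$. By (2), an inconsistent $2\times2$ block submatrix has rank at least
$$m+\frac{(1-\varphi)m}2>m+\frac{(r-1)m}{2r}.$$
Hence $M(r_t)=1$ once $2^t\ge2r$. The sum of $\sqrt{r_t}$ over the earlier steps is $O(\sqrt r)$, so $M(r)$ obeys the claimed bound.

Finally, cover a map matrix by at most $M(r)$ consistent rectangles $A\times B$. Each set $A\cap B$ is consistent, because $X_{kk}=I_m$ makes every 3-cycle in it a 4-cycle of the rectangle. These sets cover the objects, because the rectangles cover the diagonal. Removing overlaps gives the partition. $\square$

## C. Flat Spectra

### C.1. Key Lemmas

**Lemma C.1. (Construction.)** *If $r>1$ and $\sqrt r-1\in\Lambda$, an $r$-flat sequence exists.*

For the converse we use kernels on a finite set with the uniform probability measure, so that products and norms of kernels are defined by averages. The *kernel of a partition* equals $1/\beta$ on $B\times B$ for each part $B$ of measure $\beta$, and vanishes elsewhere.

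**Lemma C.2. (Approximate idempotents.)** *Fix $r\ge1$. Let $K_t$ be symmetric kernels with $0\le K_t\le r$, $\|K_t^2-K_t\|_{L^1}\to0$ and $\|K_t\mathbf 1-\mathbf 1\|_{L^1}\to0$. Then there are partitions, with all parts of measure at least $1/(2r)$, whose kernels $\Pi_t$ satisfy $\|K_t-\Pi_t\|_{L^1}\to0$.*

Consider a random finite multiset of positive numbers, bounded away from zero, with fixed sum $\lambda>0$. Mark one element, choosing an element of value $a$ with probability $a/\lambda$. We call the random multiset *reciprocal* if the marked value $a$ has the same law as $1/a$.

**Lemma C.3. (Local structure.)** *If $r>1$ and an $r$-flat sequence exists, there is a reciprocal random multiset with sum $\sqrt r-1$.*

**Lemma C.4. (Quantization.)** *The sum of a reciprocal random multiset lies in $\Lambda$.*

Theorem 3.2 follows directly from Lemmas C.1, C.3 and C.4.

### C.2. Proof of Lemma C.1

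First suppose that $\lambda=\sqrt r-1$ is the spectral radius of a finite tree, with positive eigenvector $f$. Put $\theta=1/\sqrt r$. Below, $u$ and $v$ are equal or adjacent vertices of the tree.

**Sizes.** We have $\sum_v\theta f(v)/f(u)=\theta(1+\lambda)=1$. For large even $n$, choose positive integers $b_{uv}$ with
$$\sum_vb_{uv}=n,\qquad \frac{b_{uv}}n\to\theta\frac{f(v)}{f(u)}.$$
Then $b_{uv}b_{vu}=(1/r+o(1))n^2$.

We may assume $b_{uv}+b_{vu}\le n$ for $u\ne v$. If $\lambda>1$, this follows from $1/\lambda\le f(v)/f(u)\le\lambda$ and $\theta(\lambda+1/\lambda)<1$. If $\lambda=1$, take every $b_{uv}=n/2$.

Because the graph is a tree, there are positive rationals $w_u$ with sum $1$ such that $w_ub_{uv}=w_vb_{vu}$. We take $m$ sufficiently divisible for the counts below.

**Points and tiles.** Give each object $i$ exactly $w_um$ points of type $u$. Assign to each of these points a partition $(T_v)_v$ of the objects, with $|T_v|=b_{uv}$ and $i\in T_u$. Use all such partitions equally often.

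A *tile* of type $(u,v)$ is a copy of a pair $(S,T)$ of object sets with $|S|=b_{vu}$ and $|T|=b_{uv}$. We require $S\cap T=\emptyset$ if $u\ne v$, and $S=T$ if $u=v$. Take $mnw_u/b_{vu}$ tiles of type $(u,v)$, using all admissible pairs equally often. Types $(u,v)$ and $(v,u)$ have equally many tiles. We can therefore pair each tile $\tau=(S,T)$ with a transpose $\bar\tau=(T,S)$, taking $\bar\tau=\tau$ when $u=v$.

Fix a type $(u,v)$. Consider a pair $(i,T)$ with $|T|=b_{uv}$, where $i\in T$ exactly when $u=v$. Compare the following two sets:

- the type-$u$ points of object $i$ with $T_v=T$;
- the tiles $(S,T)$ of type $(u,v)$ with $i\in S$.

By symmetry, neither cardinality depends on $(i,T)$. Each sums to $mnw_u$ over all such pairs, so the two cardinalities agree. Fix a bijection for each pair. Every tile $\tau=(S,T)$ thereby receives a set $A_\tau$ containing one point from each object of $S$. Define
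$$X=\sum_\tau\mathbf 1_{A_\tau}\mathbf 1_{A_{\bar\tau}}^T.$$

This matrix is symmetric. Each row has exactly one $1$ in each object, since the sets $T_v$ of a point partition the objects. The tiles with $u=v$ put ones on the diagonal. Hence $X$ is a map matrix.

The tiles partition the $mn^2$ ones of $X$, and each has area $(1/r+o(1))n^2$. There are thus $(r+o(1))m$ tiles, and this number bounds the rank.

**Random lift.** Choose independent uniform shifts $g(x,\tau)\in\mathbb Z_n$ for all $x\in A_\tau$. Replace each point $x$ by the points $(x,c)$, $c\in\mathbb Z_n$. Set
$$A_{\tau,c}=\{(x,c+g(x,\tau)):x\in A_\tau\},\qquad X'=\sum_{\tau,c}\mathbf 1_{A_{\tau,c}}\mathbf 1_{A_{\bar\tau,c}}^T.$$
Then $X'$ is a map matrix with $m'=mn$ points per object and rank at most $(r+o(1))m'$.

View $X$ as a graph on points. It has at most $mn^4$ closed 4-walks, and at most $6mn^3$ of them repeat a point. Take one with distinct points $x_0,\dots,x_3$, and let $\tau_k$ be the tile containing $(x_k,x_{k+1})$, with indices modulo $4$. Its lifts are closed exactly when
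$$\sum_k\big(g(x_k,\bar\tau_{k-1})-g(x_k,\tau_k)\big)=0.$$
This has probability $1/n$ unless $\tau_k=\bar\tau_{k-1}$ for all $k$. The number of walks of that exceptional kind is at most
$$\sum_\tau|A_\tau|^2|A_{\bar\tau}|^2=(1/r+o(1))mn^4.$$
So some choice of shifts gives $s_4(X')\le1/r+o(1)$.

For general $\lambda\in\Lambda$, take a diagonal sequence over trees whose spectral radii tend to $\lambda$. Finally, add to each object $p$ points on which all maps are the identity. This increases both the rank and the object size by $p$. Since $r>1$, some $p=o(m')$ brings their ratio down to at most $r$, while $s_4$ changes by $o(1)$. By (1), the resulting sequence is $r$-flat. $\square$

### C.3. Proof of Lemma C.2

It suffices to prove the conclusion along a subsequence of any given subsequence. View the $K_t$ as step functions on $[0,1]^2$. By compactness of the space of graphons (Lovász & Szegedy, 2007), after measure-preserving rearrangements a subsequence converges in cut norm to a symmetric kernel $K$ with $0\le K\le r$.

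For uniformly bounded kernels, convergence in cut norm implies convergence in $L^2$ operator norm. Therefore
$$\|K_t^2-K^2\|_{L^2}\le2r\|K_t-K\|_{\rm op}\to0.$$
It follows that $K_t\to K^2$ in $L^1$. Hence $K^2=K$ and $K\mathbf 1=\mathbf 1$.

Thus $K$ is an orthogonal projection, and it has finite rank because it is Hilbert–Schmidt. If $Kg=g$, then $K|g|\ge|g|$, and contractivity forces $K|g|=|g|$. The range of $K$ is therefore a finite-dimensional vector lattice containing the constants. Such a space consists of the step functions of a finite partition. So $K$ is the kernel of that partition, and $K\le r$ shows that its parts have measure at least $1/r$.

Distinct rows of $K$ are at $L^1$ distance $2$. Assign each element of the finite set underlying $K_t$ to the part whose row is nearest to its own row. A point of $[0,1]$ is assigned incorrectly only if its rows in $K_t$ and $K$ are at distance at least $1$. Such points have measure $o(1)$. For large $t$, the resulting partitions have the required properties. $\square$

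### C.4. Proof of Lemma C.3

View $X$ as a graph on $nm$ points, with a loop at each point. Every neighborhood $N(x)$ has $n$ elements. Define
$$d=X^2/n,\qquad c=X^3/n^2,\qquad\Delta=c-X/r,\qquad\eta=s_4(X)-1/r.$$
The entries of $d$ and $c$ lie in $[0,1]$, and $\eta\to0$. The eigenvalues of $\Delta$ are $n\sigma(\sigma^2-1/r)$. By (1) and Cauchy–Schwarz,
$$\frac1{mn^2}\sum_{x,y}\Delta(x,y)^2\le\eta,\qquad\frac1{mn}\sum_x|\Delta(x,x)|\le\frac{\|\Delta\|_*}{mn}\le\sqrt\eta.\tag{5}$$

Let $x',y,x,y'$ be the successive points of a uniformly random walk of length three. Write $U\approx V$ if $\mathbb E|U-V|\to0$. The pairs $(x,y)$ and $(x',y')$ have laws $X/(mn^2)$ and $c/(mn^2)$, respectively. Hence (5) gives
$$c(x,y)\approx1/r,\qquad r\,c(x',y')\approx X(x',y'),\qquad c(x,x)\approx1/r.\tag{6}$$

**Step 1: each neighborhood splits into parts.** Let $H$ be the restriction of $X$ to $N(y)\times N(x)$. Let $K_x$ be the restriction of $rd$ to $N(x)\times N(x)$. By nonnegativity,
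$$(HK_x)(x',y')=\frac rn\sum_{z\in N(x)}X(x',z)\,d(z,y')\le r\,c(x',y').$$
Given $x$ and $z$, the two factors in the sum are independent, and each has mean $c(x,z)$. The left side therefore has mean $r\,\mathbb E\,c(x,y)^2\to1/r$. By (6), the right side has mean $s_4(X)+o(1)\to1/r$. The difference is nonnegative and its mean tends to zero, so
$$(HK_x)(x',y')\approx H(x',y').\tag{7}$$

The average of $H(x',\cdot)$ over $x'\in N(y)$ is $K_x(y,\cdot)/r$. Averaging (7) thus gives $K_x^2(y,y')\approx K_x(y,y')$. Also $(K_x\mathbf 1)(y)=r\,c(x,y)\approx1$.

For each $x$, choose a partition of $N(x)$ into parts of measure at least $1/(2r)$ whose kernel $\Pi_x$ is closest to $K_x$ in $L^1$. Lemma C.2 and Markov's inequality give
$$K_x(y,y')\approx\Pi_x(y,y').\tag{8}$$
Let $\beta(x,y)$ be the measure of the part of $N(x)$ that contains $y$.

**Step 2: the parts are sides of rectangles of area $1/r$.** Let $B$ be the part of $N(x)$ containing $y$, and let $A$ be the part of $N(y)$ containing $x$.

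By (7) and (8), $H\approx H\Pi_x$, where both sides are evaluated at $(x',y')$. Reversing the walk gives $H\approx\Pi_yH$. Averaging is a contraction in $L^1$, so $H\approx\Pi_yH\Pi_x$. Moreover, (8) gives
$$\mathbb E\big[H(x',y')\mathbf 1_{y'\notin B}\big]=\mathbb E\big[d(y,y')\mathbf 1_{y'\notin B}\big]\to0,\tag{9}$$
and by reversal the same holds for the event $x'\notin A$. Therefore $H\approx\alpha\mathbf 1_{A\times B}$, where $\alpha$ is the density of $H$ on $A\times B$.

The kernel $H$ takes values in $\{0,1\}$, and $A\times B$ has measure at least $1/(4r^2)$. Hence $\alpha(1-\alpha)\approx0$. On the other hand,
$$\alpha\,\beta(x,y)\beta(y,x)\approx c(x,y)\approx1/r,$$
so $\alpha$ is bounded away from zero with probability tending to one. We conclude that $\alpha\approx1$, and
$$\beta(x,y)\beta(y,x)\approx\theta^2,\qquad\text{where }\theta=1/\sqrt r.\tag{10}$$

**Step 3: one part has measure $\theta$.** The event $X(y,y')=1$ has probability $\mathbb E\,c(x,x)\to1/r$. Conditioned on it, $(x,y,y')$ is a uniformly random closed 3-walk.

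The pair $(y,y')$ has law $d/(mn^2)$. Splitting according to whether $d(y,y')\le\xi$ gives, for every $\xi>0$,
$$\Pr\big[X(y,y')=1,\ y'\notin B\big]\le\xi+\xi^{-1}\,\mathbb E\big[d(y,y')\mathbf 1_{y'\notin B}\big].$$
By (9), the left side tends to zero. So in a random closed 3-walk, $\beta(x,y)=\beta(x,y')$ with probability tending to one. By symmetry the same holds at the other two corners.

By (10), the three corner values have pairwise products tending to $\theta^2$ in probability. Each of them therefore tends to $\theta$. The conditional law of $x$ has density proportional to $c(x,x)$, so by (6) it approaches the uniform law in total variation. Thus, for all but a vanishing fraction of points $x$, some part of $N(x)$ has measure $\theta+o(1)$.

**Step 4: passing to the limit.** The sorted list of the measures of the parts of $N(x)$ is a random element of a compact space. Along a subsequence it converges in law. The limit is a random multiset with sum $1$, and by Step 3 it contains $\theta$ almost surely.

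The law $\omega$ of its marked element is the limit law of $\beta(x,y)$. Since $(x,y)$ and $(y,x)$ have the same law, (10) shows that $\omega$ is invariant under $\beta\mapsto\theta^2/\beta$.

Delete one copy of $\theta$ from the multiset. This removes mass $\theta$ from $\omega$ at the fixed point $\theta$, and so preserves the invariance. Dividing the remaining elements by $\theta$ gives a reciprocal random multiset with sum $(1-\theta)/\theta=\sqrt r-1$. $\square$

### C.5. Proof of Lemma C.4

The argument is a version of the standard comparison between growth and spectral radius for stationary random walks. Let $\lambda$ be the sum of the multiset. By (F1) we may assume $\lambda<\lambda^*$. Put $\rho=\max(\Lambda\cap[0,\lambda])$. We show that $\rho=\lambda$.

**A random tree.** We build a rooted tree in which every vertex carries a multiset whose elements label its outgoing edges. The root carries a sample of the given multiset.

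Suppose an edge $u\to v$ leading away from the root has label $a$. Give $v$ an independent sample of the marked multiset, conditioned on its marked value being $1/a$. Reciprocity makes this conditional law well defined almost surely. The marked element labels $v\to u$, and the other elements label edges to new children.

The labels satisfy $a(u,v)a(v,u)=1$ and $\sum_va(u,v)=\lambda$. So there is a positive function $f$ with $a(u,v)=f(v)/f(u)$ and
$$\sum_{v\sim u}f(v)=\lambda f(u).$$
Every finite subtree therefore has spectral radius at most $\lambda$, and hence at most $\rho$. By (F2), every finite subtree has at most six leaves. The ball of radius $t$ about the root thus has at most $6t+1$ vertices. The number $W_t$ of walks of length $t$ from the root satisfies
$$W_t\le\rho^t\sqrt{6t+1}.\tag{11}$$

**A stationary walk.** Let $v_0,v_1,\dots$ be the random walk from the root with transition probabilities $a(u,v)/\lambda$. The tree with the distinguished edge $v_0\to v_1$ can be sampled as follows. Draw the marked value $a$. Give $v_0$ and $v_1$ independent marked multisets, conditioned on the values $a$ and $1/a$. Then grow both sides by the rule above.

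By reciprocity, this law is invariant under reversing the distinguished edge. By construction, it is also invariant under redrawing that edge at its tail with probabilities $a(u,v)/\lambda$. One step of the walk is the composition of these two operations. Hence $a(v_t,v_{t+1})$ has the same law for every $t$. Its logarithm has mean zero by reciprocity, so
$$\mathbb E\log\frac{f(v_0)}{f(v_t)}=0.$$

Given the tree, a particular walk of length $t$ has probability $\lambda^{-t}f(v_t)/f(v_0)$. Jensen's inequality and (11) now give
$$1\le\mathbb E\,\frac{f(v_0)}{f(v_t)}=\frac{\mathbb E\,W_t}{\lambda^t}\le\Big(\frac\rho\lambda\Big)^t\sqrt{6t+1}.$$
Letting $t\to\infty$ shows that $\rho=\lambda$. $\square$

## D. Proof of Theorem 3.3

Theorem 3.1 gives $\varphi^*(r)\ge1/r$.

**Equality when $\sqrt r-1\in\Lambda$.** Fix $\varphi\in(1/r,1)$ and take an $r$-flat sequence. The second bound in (5) shows that $s_3(X)\to1/r$ as well. Choose a member $X$, with $n$ objects, for which $s_3(X),s_4(X)\le\varphi$.

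For any $N$, define a map matrix on $N$ objects by
$$\widetilde X_{ij}=\bigoplus_{\psi:\{1,\dots,N\}\to\{1,\dots,n\}}X_{\psi(i)\psi(j)}.$$
It has $mn^N$ points per object and rank at most $r\,mn^N$. Every 3-cycle on distinct objects has score exactly $s_3(X)$, and every 4-cycle on distinct objects has score exactly $s_4(X)$. So $\widetilde X$ is $\varphi$-separated, and no three objects are consistent. Thus $\kappa(r,\varphi)\ge N/2$ for every $N$, which proves $\varphi^*(r)=1/r$.

**Strict inequality when $\sqrt r-1\notin\Lambda$.** By Theorem 3.2 and (1), there is $\varepsilon>0$ such that every map matrix of rank at most $rm$ has $s_4\ge1/r+2\varepsilon$. Decrease $\varepsilon$ so that
$$\varphi:=\frac1r+\varepsilon<\frac2{r+1}.$$

Let $X$ be $\varphi$-separated with rank at most $rm$. Duplicating or deleting objects gives a map matrix of no larger rank. Hence $s(\mu,\mu)\ge\varphi+\varepsilon$ for all rational probability measures $\mu$, and by continuity for all $\mu$.

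Lemma B.1 gives a maximal consistent rectangle whose two sides have $\mu$-mass at least $\delta$, where $\delta>0$ depends only on $r$ and $\varepsilon$. By (4) and the symmetry of $X$, one of these sides is a closed row set whose block rows have rank at most $(r+1)m/2$. By Lemma B.2, a bounded number of such sets cover the objects.

On each of these sets, $X$ restricts to a $\varphi$-separated map matrix of rank at most $(r+1)m/2$. Since $\varphi<2/(r+1)$, Theorem 3.1 partitions each set into a bounded number of consistent clusters. Therefore $\kappa(r,\varphi)<\infty$, and $\varphi^*(r)\ge1/r+\varepsilon$. $\square$
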